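\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\rp}{\ensuremath{\mathrm{RP}}}
\newcommand{\PW}{\textsc{Possible Winner}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabularx}{0.95\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}}\\ \midrule
\textbf{Given:} & #2\\
\textbf{Question:} & #3\\ \bottomrule
\end{tabularx}\end{center}}

\title{Unless NP = RP, Possible Winner Is Intractable for Every Voting
System That Avoids Covered or Positionally Dominated Candidates}
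\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \PW{} problem one must decide whether partial votes can be
completed so that a given candidate is among the winners. For unweighted
votes and an unbounded number of candidates, Betzler and Dorn and
Baumeister and Rothe showed that it is \np-complete for all nontrivial pure
scoring rules other than plurality and veto. We derive hardness from an
axiom alone. Unless $\np=\rp$, the problem has no polynomial-time algorithm
for any voting system that never elects a covered candidate, nor for any
that never elects a positionally dominated one. It suffices that the system
reject candidates who have strong forms of both defects at once. The system
may otherwise depend on the votes in an arbitrary way, and it need not be
anonymous or neutral. Under the same assumption we obtain a dichotomy for
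efficiency axioms. If winners must be undominated in the numbers of votes
ranking them among the top~$t$, for $t$ in a prescribed set, then a
tractable system exists only if, for infinitely many numbers of candidates,
this set concerns just first places or just last places. Plurality and veto
realize these two possibilities.
\end{abstract}

\section{Introduction}

A voting system is usually defined for complete rankings, but it often has
to be applied before the rankings are fully known. Ballots may be elicited
one comparison at a time, and voters may be unable to compare some of the
candidates. One then wants to know which candidates are still in the race.
Konczak and Lang~\cite{KL} formalized this question as the \PW{} problem.

The known answers are mostly negative. Xia and Conitzer~\cite{XC} proved
\np-completeness for Copeland, maximin, Bucklin, ranked pairs, voting trees,
and a class of scoring rules that contains Borda. Betzler and
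Dorn~\cite{BD} classified all pure scoring rules but one, and Baumeister
and Rothe~\cite{BR} settled the remaining rule, with vector
$(2,1,\dots,1,0)$. In the resulting dichotomy, plurality and veto are
tractable and all other nontrivial pure scoring rules are \np-complete.
Dey and Misra~\cite{DM}, Kenig~\cite{Ke}, and Chakraborty and
Kolaitis~\cite{CK} refined this classification by restricting the form of
the partial votes.

These hardness proofs use the formula by which the winners are computed.
They therefore leave a designer free to hope for a better formula, or for
a careful way of breaking ties that restores tractability. To exclude this,
one needs a hardness theorem whose hypothesis is a desirable property of
the system. For winner determination, Bartholdi, Tovey, and
Trick~\cite{BTT} obtained such a theorem from axioms that characterize a
single system, Kemeny's. We use axioms that are met by many unrelated
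systems.

We call a candidate \emph{outclassed} if she is clearly inferior by the
standards of both Condorcet and Borda. First, some rival does at least as
well in every pairwise contest, and beats her by more than that rival loses
to anyone. Second, for every $t$ with $2\le t\le m-2$, where $m$ is the
number of candidates, some rival dominates her positionally and is strictly
more often among the top~$t$. Our main result,
Theorem~\ref{thm:main}, says that unless $\np=\rp$, \emph{every voting
system with a polynomial-time \PW{} problem sometimes elects an outclassed
candidate}. It also sometimes elects a candidate who is dominated when just
first and last places are counted. The second statement is the axiomatic
form of the theorem of Baumeister and Rothe. Throughout, votes are
unweighted, $m$ is unbounded, and a winner need not be unique.

The theorem applies at once to Borda, Copeland, maximin, ranked pairs,
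Schulze, Kemeny, Nanson, Baldwin, the uncovered set, and others. It applies
equally to every system that selects, in any manner, from their combined
winners (Corollary~\ref{cor:rules}). It also extends the dichotomy from
scoring rules to efficiency axioms (Corollary~\ref{cor:dichotomy}). For
neutral systems that read only the relevant margins or counts, and avoid
the corresponding kind of domination, we get ordinary \np-hardness
(Corollary~\ref{cor:det}). Finally, the theorem is sharp in two respects:
tractable systems appear if either $t=1$ or $t=m-1$ is added to the
definition of being outclassed, or if all its pairwise inequalities are
made strict (Proposition~\ref{prop:sharp}).

The obstacle is that our axioms only say who must lose, whereas a reduction
must also make someone win. We build an election that contains a hidden
solved instance of a matching problem for every candidate. Somebody wins
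this election, and we hide the input in the place of a random candidate's
instance. This averaging step is in the spirit of Ko's argument for
P-selective sets~\cite{Ko}. It requires that every candidate, including the
best one by any measure, be on the verge of being outclassed. Our
construction uses several earlier devices: partial votes consisting of two
chains~\cite{XC}, cyclic shifts that equalize scores~\cite{BD}, an unranked
candidate who can be first or last but not both~\cite{BR}, and McGarvey's
pairs of votes~\cite{McG}.

\section{Definitions and Notation}

An election $(C,V)$ has a set $C$ of $m$ candidates and a list $V$ of $n$
votes, which are linear orders on~$C$. A \emph{voting system} $\E$ is any
map that assigns to each election a nonempty set of winners. It is
\emph{neutral} if renaming the candidates renames the winners accordingly.
A \emph{scoring rule} awards $\alpha_j$ points for position $j$, where
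$\alpha_1\ge\dots\ge\alpha_m$ are integers computable in time polynomial
in~$m$, and elects the candidates with the most points. Plurality has the
vector $(1,0,\dots,0)$ and veto has the vector $(1,\dots,1,0)$; we identify
vectors that differ by a positive affine transformation. A scoring rule is
\emph{pure} if each of its vectors results from the next longer one by
deleting an entry. See~\cite{Handbook,HP} for the other systems that we name.

A \emph{partial vote} is a strict partial order $\succ$ on~$C$. An
\emph{extension} of a list of partial votes replaces each of them by a
linear order containing it.

\EP{$\E$-Possible Winner}
{Candidates $C$, a list $V$ of partial votes on $C$, and $c\in C$.}
{Does $V$ have an extension in which $c$ is one of the $\E$-winners?}

This problem is in \p{} for plurality and for veto~\cite{BD}.

In an election, the \emph{margin} $M(c,d)$ is the number of votes with $c$
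above $d$ minus the number with $d$ above~$c$. In particular, $M(c,c)=0$.
For $1\le t\le m-1$, the \emph{count} $T_t(c)$ is the number of votes that
have $c$ in one of the first $t$ positions.

\begin{definition}
Let $c$ and $d$ be distinct candidates.
\begin{enumerate}
\item $d$ \emph{overwhelms} $c$ if, for all $z\in C$,
\[
M(d,z)\ge M(c,z)\qquad\text{and}\qquad M(d,c)>M(z,d).
\]
\item $d$ \emph{dominates $c$ at $t$} if $T_s(d)\ge T_s(c)$ for all $s$,
and $T_t(d)>T_t(c)$.
\item $c$ is \emph{outclassed} if some candidate overwhelms $c$ and, for
each $t$ with $2\le t\le m-2$, some candidate dominates $c$ at~$t$. These
candidates need not be the same.
\item For $J\subseteq\{1,\dots,m-1\}$, $d$ \emph{$J$-dominates} $c$ if
$T_t(d)\ge T_t(c)$ for all $t\in J$, with strict inequality for some
$t\in J$.
\end{enumerate}
\end{definition}

If $d$ overwhelms $c$, then $M(d,c)>0$, as the choice $z=d$ shows. Thus
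overwhelming is stronger than the weighted covering relation of Dutta and
Laslier~\cite{DL}, which is in turn stronger than ordinary
\emph{covering}~\cite{Mi}: $d$ beats $c$ and everyone whom $c$ beats. A
candidate is \emph{positionally dominated} if she is dominated at
some~$t$; see Fishburn~\cite{Fi}. For $m\ge4$, a system that avoids covered
candidates, or one that avoids positionally dominated candidates, therefore
never elects an outclassed candidate.

\section{From a Dichotomy of Rules to a Dichotomy of Axioms}

Theorem~\ref{thm:main} below rests on three lemmas. The first makes a
candidate win under an unknown voting system, and the other two make her
lose. We reduce from the following \np-complete problem~\cite{GJ}.

\EP{Three-Dimensional Matching}
{Disjoint sets $E_1,E_2,E_3$ of $q$ elements each, and a subset $S$ of
$U=E_1\times E_2\times E_3$.}
{Does $S$ contain a \emph{perfect matching}, i.e., $q$ pairwise disjoint
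triples?}

Call $S$ \emph{deficient} if it contains at most $q-5$ pairwise disjoint
triples. After replacing an instance by five or more disjoint copies, we
may assume that every no-instance is deficient and that $q$ exceeds any
given constant. Each element lies in exactly $q^2$ triples of~$U$. Our
candidate set is the additive group
\[
C=\mathbb{Z}_p^3,\qquad p=2q^2+3,\qquad m=p^3 .
\]

\subsection{Making an Unknown System Elect a Candidate}

A \emph{switch} for a triple $\tau\in U$ is a partial vote with two
designated linear extensions, called \emph{on} and \emph{off}. A
\emph{block} $B$ is a list of switches and linear votes that depends only
on~$q$. We derive two kinds of lists from it.
\begin{itemize}
\item For a perfect matching $\mu\subseteq U$, the list $B(\mu)$ has the
switches for the triples in $\mu$ on and all others off.
\item For $S\subseteq U$, the list $B[S]$ leaves the switches for the
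triples in $S$ partial and has all others off.
\end{itemize}
If $\mu\subseteq S$, then $B(\mu)$ is an extension of $B[S]$.

For $x\in C$, the \emph{translate} of a list by $x$ is obtained by renaming
each candidate $z$ as $z+x$. Let $\bmu=(\mu_x)_{x\in C}$ be a family of
perfect matchings in~$U$. Let $P(\bmu)$ be the concatenation, in a fixed
order, of the translates of $B(\mu_x)$ by $x$, for $x\in C$. Let
$V_x(S,\bmu)$ be the same list with $B[S]$ in place of $B(\mu_x)$. It does
not depend on~$\mu_x$.

\begin{lemma}\label{lem:win}
Let $\E$ be any voting system and $B$ any block, and let $S$ contain a
perfect matching. Obtain $S'$ from $S$ by permuting each of $E_1,E_2,E_3$
uniformly at random, and choose $x$ and $\bmu$ uniformly at random, all
independently. Then $x$ is a possible $\E$-winner of $V_x(S',\bmu)$ with
probability at least $1/m$.
\end{lemma}

\begin{proof}
Fix a perfect matching in $S$, and let $\mu'\subseteq S'$ be its image. It
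is uniformly distributed over the perfect matchings in~$U$. Let $\bmu'$ be
$\bmu$ with $\mu_x$ replaced by~$\mu'$. Whatever the value of $x$, the
family $\bmu'$ is uniformly distributed, so $x$ and $\bmu'$ are independent.
Since $P(\bmu')$ has a winner, $x$ wins it with probability at least $1/m$.
And $P(\bmu')$ is an extension of $V_x(S',\bmu)$.
\end{proof}

We say that $B$ \emph{forces} a property if candidate $0$ has that property
in every extension of $V_0(S,\bmu)$, for every deficient $S$ and
every~$\bmu$. Our properties are invariant under renaming candidates and
reordering votes. So then every $x$ has the property in every extension of
$V_x(S,\bmu)$.

We will use the following observation twice.
\begin{quote}
($*$)\quad If the counts $T_t$ in $B(\mu)$ do not depend on $\mu$, then all
candidates have the same count $T_t$ in $P(\bmu)$.
\end{quote}
Indeed, the count of $z$ in $P(\bmu)$ is the sum, over all $x\in C$, of the
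count of $z-x$ in $B(\mu)$.

\subsection{First and Last Places}

\begin{lemma}\label{lem:ends}
For large $q$, one can construct in polynomial time a block that forces
being $\{1,m-1\}$-dominated. For this block, all candidates have equal
counts $T_1$, and equal counts $T_{m-1}$, in every $P(\bmu)$.
\end{lemma}

\begin{proof}
Identify the $3q$ elements with distinct nonzero candidates. Choose further
distinct nonzero candidates $h$ and $z_\tau$, $\tau\in U$. For each
$\tau=(a,b,w)\in U$ the block has three switches. Dots stand for the
remaining candidates in a fixed linear order.
\[
\begin{array}{llll}
\toprule
 & \text{partial vote} & \text{on} & \text{off}\\ \midrule
1. & w\succ\dots\succ h,\quad z_\tau\text{ unranked}
   & z_\tau\text{ first} & z_\tau\text{ last}\\
2. & \{a,z_\tau\}\succ\dots\succ h & a\text{ first} & z_\tau\text{ first}\\
3. & h\succ\dots\succ\{b,z_\tau\} & z_\tau\text{ last} & b\text{ last}\\
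\bottomrule
\end{array}
\]
In $B(\mu)$, the pair (number of first places, number of last places) is
$(1,1)$ for each $z_\tau$, $(1,0)$ for $a\in E_1$, $(0,q^2-1)$ for
$b\in E_2$, $(q^2-1,0)$ for $w\in E_3$, $(q^3,q^3+q)$ for $h$, and $(0,0)$
for everyone else. The second claim follows by~($*$).

Let $S$ be deficient, and fix an extension of $B[S]$. Call a candidate
\emph{improved} if, compared with $B(\mu)$, she has at least as many first
places and at most as many last places, and one of these numbers has
changed. Candidate $0$ is never first or last in this block. Hence any
improved candidate $\{1,m-1\}$-dominates $0$ in the whole election.

Suppose that nobody is improved. Each $w\in E_3$ then lies in a triple
$\tau=(a,b,w)$ in whose first switch $w$ is not first. Thus $z_\tau$ is
first there, and $\tau\in S$. Now $z_\tau$ has a first place and can be
last only in the third switch. As she is not improved, $a$ is first in the
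second switch, and $b$ is not last in the third. As $a$ and $b$ are not
improved either, each of them occurs in at most one such triple. Choosing
one such triple for each $w$ gives a perfect matching in $S$, a
contradiction.
\end{proof}

\subsection{Pairwise Contests and Interior Positions}

\begin{lemma}\label{lem:out}
For large $q$, one can construct in polynomial time
\begin{enumerate}
\item a block that forces being outclassed, and for which, for each $t$,
all candidates have equal counts $T_t$ in every $P(\bmu)$;
\item a block that forces being overwhelmed, and for which the margins of
every $P(\bmu)$ are invariant under translations.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the first block and obtain the second along the way.

\medskip\noindent\emph{Target margins.}
Put $\Lambda=4q^2+1$. Define $r$ on the nonzero residues modulo $p$ by
\[
r(t)=\Lambda-4(t-1),\qquad r(p-t)=-r(t)\qquad(1\le t\le q^2+1).
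\]
So $r(1),\dots,r(p-1)$ is the sequence
$\Lambda,\Lambda-4,\dots,5,1,-1,-5,\dots,-\Lambda$. Let $r'$ agree with
$r$, except that $r'(1)=\Lambda-2$ and $r'(p-1)=-\Lambda+2$. For
$1\le t\le p-2$ we have
\begin{equation}\label{eq:r}
r(t+1)+4\ge r(t)\ge-\Lambda+4,\qquad
r'(t+1)+4\ge r'(t)\ge-\Lambda+4 .
\end{equation}
For distinct candidates $u,v$ with $v-u=(i,j,k)$, set
\[
M^*(u,v)=\begin{cases}
r(i) & \text{if } i\ne0,\\
r'(j) & \text{if } i=0\text{ and }j\ne0,\\
\operatorname{sgn}r(k) & \text{if } i=j=0.
\end{cases}
\]
These numbers are odd, antisymmetric, and invariant under translations.

A \emph{line} is a set of $p$ candidates that agree in the first two
coordinates. Let $y=(-1,0,0)$, and partition the other candidates into
\begin{gather*}
A=\{z\mid z_1\notin\{0,-1\}\},\qquad Y=\{z\mid z_1=-1\}-\{y\},\\
I=\{z\mid z_1=0,\ z_2\notin\{0,-1\}\},
\end{gather*}
the line $K_0$ through $0$, and the line $K_1$ through $(0,-1,0)$.

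\medskip\noindent\emph{The switches.}
Each switch has two chains of candidates, with no comparison between the
chains. Together they fill an interval of positions, and every other
candidate has a fixed position outside that interval. In the on extension
the first chain precedes the second, and in the off extension the second
precedes the first. There are two kinds of switches.

\begin{enumerate}
\item \emph{Pair switches.} For each pair $\{e,e'\}$ of distinct elements
from the same set $E_i$, reserve a candidate $d_{\{e,e'\}}\in K_1$. This is
possible since $3\binom q2\le p$. For $\tau\in U$, let $X_\tau$ list the
$3(q-1)$ reserved candidates whose pair meets $\tau$, sorted first by $i$
and then by a fixed order on~$C$. The pair switch for $\tau$ has the chains
\[
X_\tau\succ A\qquad\text{and}\qquad y\succ Y\succ I,
\]
where $A$, $Y$, and $I$ are linearly ordered in a fixed way. All other
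candidates follow at the bottom.

\item \emph{Window switches.} Starting from $s_1=0$, and for as long as
$s_j\le m-4$, put
\[
L_j=\min\{\lfloor m/4\rfloor,\lfloor(m-s_j)/2\rfloor\},\qquad
s_{j+1}=s_j+L_j-1 .
\]
\emph{Window} $j$ consists of the positions $s_j+1,\dots,s_j+2L_j$. We have
$L_j\ge2$, and the intervals $[s_j+2,s_j+L_j]$ cover $\{2,\dots,m-2\}$.
After a constant number of steps, each step at least halves $m-s_j-3$, so
there are $O(\log m)$ windows.

For each window, reserve a \emph{pool} of $3q$ candidates in $K_0-\{0\}$
and identify it with $E_1\cup E_2\cup E_3$. The pools are to be disjoint,
which is possible as their total size is $N=O(q\log q)$. Also fix disjoint
chains $F_j$ and $F_j'$ of $L_j-2$ and $L_j-1$ candidates from~$A$; note
that $|A|\ge m/2$. For each $\tau=(a,b,w)\in U$ there is a switch whose
chains
\[
a\succ b\succ F_j\qquad\text{and}\qquad w\succ F_j'
\]
fill window $j$, with $a,b,w$ taken from the pool of that window.
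\end{enumerate}

\noindent\emph{The linear votes.}
Add an arbitrary vote, if necessary, to make the length of the block odd.
Fix a perfect matching $\mu^\circ$, and let $P^\circ$ be $P(\bmu)$ with all
$\mu_x=\mu^\circ$. Since $m$ is odd, the margins between distinct
candidates in $P^\circ$ are odd. They are also invariant under translations.
For $g\ne0$, let $R$ order $C-\{0,g\}$, and let $\overleftarrow{R}$ be its
reverse. Adding the two votes $0>g>R$ and $\overleftarrow{R}>0>g$ to the
block raises $M(u,u+g)$ in $P^\circ$ by $2$ for each $u$, and affects no
other pair~\cite{McG}. Here we use that $g\ne-g$. With polynomially many
such pairs we make the margins of $P^\circ$ equal to~$M^*$. This completes
the block.

\medskip\noindent\emph{Independence of the matchings.}
Every perfect matching turns on exactly $q$ pair switches, and exactly $q$
switches in each window, one for each element of each~$E_i$. The place of
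a pool candidate in her chain is always the same. The place of
$d_{\{e,e'\}}$ in $X_\tau$ depends only on which of $e,e'$ lies in~$\tau$.
The other members of the chains have places that do not depend on~$\tau$.
Hence no count in $B(\mu)$ depends on $\mu$, and ($*$) gives the claim
about equal counts.

For the same reason, a margin in $B(\mu)$ can depend on $\mu$ only if its
two candidates lie in the same pool. Such a margin varies by at most $2$,
because at most one triple of $\mu$ contains both candidates. A given pair
of candidates lies in a translated pool for at most $N$ translates, and
only if it lies in a line. For large $q$ we have $1+2N\le\Lambda-4$. So
every $P(\bmu)$ satisfies
\begin{equation}\label{eq:M}
\begin{aligned}
M(u,v)&=M^*(u,v) &&\text{if $u$ and $v$ lie in different lines,}\\
|M(u,v)|&\le\Lambda-4 &&\text{if they lie in the same line.}
\end{aligned}
\end{equation}

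Now let $S$ be deficient. Fix an extension of $V_0(S,\bmu)$. We compare it
with $P(\bmu)$, from which it differs only in the switches of the
untranslated block. Candidate $0$ belongs to no chain of these switches,
so her counts and margins are unchanged.

\medskip\noindent\emph{Candidate $0$ is dominated at $2,\dots,m-2$.}
Fix a window, write $s=s_j$ and $L=L_j$, and number its positions from $1$
to~$2L$. A member of its pool can change position only in the $q^2$
switches of this window whose triple contains her. In $P(\bmu)$, her
positions in those switches are as follows:
\begin{itemize}
\item $a\in E_1$ is once in position $1$ and otherwise in position $L+1$;
\item $b\in E_2$ is once in position $2$ and otherwise in position $L+2$;
\item $w\in E_3$ is once in position $L+1$ and otherwise in position $1$.
\end{itemize}
No extension puts $a$ below position $L+1$ or $b$ below position $L+2$. So
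in each of the following three cases, the named candidate loses in no
count and gains in $T_t$ for all $t\in[s+2,s+L]$:
\begin{enumerate}
\item[(i)] some $a$ is in position $1$ at least twice;
\item[(ii)] some $b$ is in position $2$ at least twice;
\item[(iii)] some $w$ is in position $1$ in $q^2-1$ switches, and in
position $1$ or $2$ in the remaining one.
\end{enumerate}
As all counts were equal in $P(\bmu)$, that candidate dominates $0$ at all
these~$t$.

Suppose that none of the cases occurs. Position $1$ of the switch for
$(a,b,w)$ holds $a$ or~$w$. Let $S_1\subseteq S$ consist of the triples for
which it holds~$a$. Each $a$ lies in at most one triple of $S_1$, as (i)
fails, and each $w$ lies in at least one, as (iii) fails. So $|S_1|=q$, and
each $a$ and each $w$ lies in exactly one. Since (iii) fails, $w$ is not in
position $2$ of that switch, so $b$ is. Since (ii) fails, $S_1$ is a
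perfect matching, a contradiction.

\medskip\noindent\emph{Candidate $0$ is overwhelmed.}
Let $S_2\subseteq S$ consist of the triples in whose pair switch $y$ is
below some member of~$A$. Neither $y$ nor any member of $K_1$ belongs to a
chain of a window switch, so only the pair switches can change their
margins.

\emph{Case 1: $|S_2|\le q-2$.} In $P(\bmu)$, candidate $y$ is below each
member of $A$ in exactly $q$ of these switches. So $M(y,z)$ has grown by at
least $4$ for all $z\in A$. A member $z$ of $K_1$ occurs in at most $2q^2$
lists $X_\tau$, so $M(y,z)$ has dropped by at most $4q^2=\Lambda-1$. The
other margins of $y$ are unchanged.

\emph{Case 2: $|S_2|\ge q-1$.} Let $\varepsilon_i$ be $|S_2|$ minus the
number of elements of $E_i$ that occur in~$S_2$. Deleting at most
$\varepsilon_1+\varepsilon_2+\varepsilon_3$ triples from $S_2$ leaves
pairwise disjoint triples. Since $S$ is deficient, this sum is at least
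$4$, and some $\varepsilon_i$ is at least~$2$. Thus either two elements of
$E_i$ occur at least twice each, or one occurs at least three times. As
$|S_2|\ge4$, in both situations there are distinct $e,e'\in E_i$ that
together occur in at least four triples of~$S_2$.

Let $d=d_{\{e,e'\}}$. In the pair switches of those triples, $d$ is above
all of $A$, hence above $y$, and hence above $Y\cup I$. In $P(\bmu)$ she is
above any given member of $\{y\}\cup Y\cup I$ in just two pair switches of
this block. So $M(d,z)$ has grown by at least $4$ for all
$z\in\{y\}\cup Y\cup I$. The other margins of $d$ are unchanged.

Together with~\eqref{eq:M}, this gives the following values.
\[
\begin{array}{llll}
\toprule
z & M(0,z) & M(y,z)\text{ in Case 1} & M(d,z)\text{ in Case 2}\\ \midrule
z\in A,\ z_1=t & r(t) & \ge r(t+1)+4 & r(t)\\
z\in Y\cup\{y\} & -\Lambda & \ge-\Lambda+2 & \ge-\Lambda+4\\
z\in I,\ z_2=t & r'(t) & \Lambda & \ge r'(t+1)+4\\
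z\in K_1 & -\Lambda+2 & \ge1 & \ge-\Lambda+4\\
z\in K_0 & \le\Lambda-4 & \Lambda & \Lambda-2\\ \bottomrule
\end{array}
\]
By~\eqref{eq:r}, each entry in the last two columns is at least $M(0,z)$.
In Case~1, $M(y,0)=\Lambda$ and $M(z,y)\le\Lambda-2$ for all $z$, so $y$
overwhelms~$0$. In Case~2, $M(d,0)=\Lambda-2$ and $M(z,d)\le\Lambda-4$ for
all $z$, so $d$ overwhelms~$0$. This proves the first part.

For the second part, omit the window switches before choosing the linear
votes. Every $P(\bmu)$ then has exactly the margins $M^*$, and the proof
that $0$ is overwhelmed is unchanged.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Let $\E$ be a voting system such that, for every sufficiently large $m$, at
least one of the following holds for elections with $m$ candidates:
\begin{enumerate}
\item[\rm(A)] $\E$ never elects an outclassed candidate;
\item[\rm(B)] $\E$ never elects a $\{1,m-1\}$-dominated candidate.
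\end{enumerate}
If $\E$-\PW{} is in \p, then $\np=\rp$.
\end{theorem}

\begin{proof}
Let $S$ be an instance of \textsc{Three-Dimensional Matching}, preprocessed
as above. Take the block of Lemma~\ref{lem:ends} and the first block of
Lemma~\ref{lem:out}. For each of them, draw $2m$ independent instances
$(C,V_x(S',\bmu),x)$ as in Lemma~\ref{lem:win}, and solve them with the
assumed algorithm. Accept if both blocks yield at least one yes-instance.
This takes polynomial time. The uniform choices can be made with fair coins
by rejection sampling; we reject $S$ in the exponentially unlikely event
that the sampling takes too long.

Suppose that $S$ contains a perfect matching. By Lemma~\ref{lem:win}, each
block fails to yield a yes-instance with probability at most
$(1-1/m)^{2m}\le e^{-2}$. So we accept with probability greater than $1/2$.

Conversely, suppose that $S$ contains none. Then every $S'$ is deficient.
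If (A) holds for this $m$, all instances drawn for the block of
Lemma~\ref{lem:out} are no-instances. If (B) holds, the same is true for
the block of Lemma~\ref{lem:ends}. In either case we reject. Hence an
\np-complete problem is in~\rp.
\end{proof}

Condition (A) is preserved under taking unions and nonempty subsets of
winner sets. This gives the following consequence.

\begin{corollary}\label{cor:rules}
Suppose that, in each election with sufficiently many candidates, every
$\E$-winner also wins under at least one of the following systems:
\begin{enumerate}
\item maximin, ranked pairs, Schulze, or Split Cycle;
\item the uncovered set, Copeland, Black, Nanson, Baldwin, Kemeny, or Slater;
\item any scoring vector with $\alpha_2>\alpha_{m-1}$, or Bucklin with ties
broken by the count in the deciding round.
\end{enumerate}
Then $\E$-\PW{} is not in \p, unless $\np=\rp$.
\end{corollary}

\begin{proof}
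Let $c$ be outclassed, and let $d$ overwhelm~$c$. We check that $c$ loses
under all these systems.

The victory of $d$ over $c$ is larger than every defeat of~$d$. So $d$ has
a smaller worst defeat than $c$, and every path of victories from $c$ to
$d$ is weaker than that victory. This settles the first group.

For the second group, $d$ covers $c$, has a higher Copeland score, and has
a higher Borda score within every set of candidates that contains both. In
particular, $d$ survives any Nanson or Baldwin round that $c$ survives.
Next, exchange $c$ and $d$ in a ranking that has $c$ first. The sum of
$M(u,v)$ over all $u$ ranked above $v$ grows by
$2M(d,c)+2\sum_z(M(d,z)-M(c,z))>0$, where $z$ ranges over the candidates
between $c$ and~$d$. This handles Kemeny, and the same computation with the
signs of the margins handles Slater.

For the third group, the score of a candidate $z$ is
\begin{equation}\label{eq:score}
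n\alpha_m+\sum_{t=1}^{m-1}(\alpha_t-\alpha_{t+1})\,T_t(z),
\end{equation}
and some $t$ with $2\le t\le m-2$ has a positive coefficient. Finally, $c$
cannot win Bucklin in round $1$, since $d$ beats her. The deciding round is
at most $\lfloor m/2\rfloor+1\le m-2$, and in each of the rounds
$2,\dots,m-2$ somebody has a higher count than~$c$.
\end{proof}

We turn to the dichotomy. Let $J=(J_m)_{m\ge2}$, where
$J_m\subseteq\{1,\dots,m-1\}$. A voting system is \emph{$J$-efficient} if
it never elects a $J_m$-dominated candidate when there are $m$ candidates.
Call $J_m$ \emph{one-sided} if $J_m\subseteq\{1\}$ or
$J_m\subseteq\{m-1\}$.

\begin{corollary}\label{cor:dichotomy}
\begin{enumerate}
\item If $J_m$ is one-sided for all $m$ and computable in time polynomial
in $m$, then some $J$-efficient system has its \PW{} problem in~\p.
\item If $J_m$ is one-sided for only finitely many $m$, then no
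$J$-efficient system has its \PW{} problem in \p, unless $\np=\rp$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, use plurality when $J_m\subseteq\{1\}$ and veto
otherwise. For the second, let $J_m$ not be one-sided. If it contains some
$t$ with $2\le t\le m-2$, then every outclassed candidate is
$J_m$-dominated, and (A) holds. Otherwise $J_m=\{1,m-1\}$, and (B) holds.
\end{proof}

Randomness is not needed for systems that treat the elections $P(\bmu)$
symmetrically.

\begin{corollary}\label{cor:det}
Let $\E$ be neutral. Then $\E$-\PW{} is \np-hard under polynomial-time
many-one reductions in each of the following cases:
\begin{enumerate}
\item the winners depend only on the margins and are never overwhelmed;
\item $\E$ is $J$-efficient and its winners depend only on the counts $T_t$
with $t\in J_m$, where $J_m$ is computable in time polynomial in $m$ and is
one-sided for only finitely many~$m$.
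\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, take the second block of Lemma~\ref{lem:out}. In the
second case, take the block of Lemma~\ref{lem:ends} if $J_m=\{1,m-1\}$, and
the first block of Lemma~\ref{lem:out} otherwise. Map $S$ to
$(C,V_0(S,\bmu),0)$ for any fixed~$\bmu$. If $S$ is deficient, then $0$
loses in every extension. If $S$ contains a perfect matching, then some
extension has the form $P(\bmu')$. In it, the numbers on which $\E$ depends
are invariant under translations. By neutrality, so is the nonempty set of
winners, and hence everybody wins.
\end{proof}

By~\eqref{eq:score}, the second case applies to scoring rules, with
$J_m=\{t\mid\alpha_t>\alpha_{t+1}\}$. This set is one-sided exactly for
constant vectors, plurality, and veto. Deleting an entry of such a vector
gives another such vector, so for a pure rule $J_m$ is one-sided either
always or only finitely often. We thus recover the hardness half of the
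dichotomy of~\cite{BD,BR} in the nonunique-winner case. The rule
$(2,1,\dots,1,0)$ has $J_m=\{1,m-1\}$.

Lastly, we show that two natural ways of weakening condition (A) admit
tractable systems.

\begin{proposition}\label{prop:sharp}
For each of the following properties, there is a neutral voting system that
never elects a candidate $c$ with that property and whose \PW{} problem is
in~\p:
\begin{enumerate}
\item $c$ is dominated at $1$;
\item $c$ is dominated at $m-1$;
\item some $d$ satisfies $M(d,z)>M(c,z)$ for all $z\in C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Plurality and veto settle the first two parts. For the third, elect $c$ if
there is some $o\in C$ with $M(c,o)=\max_{z\in C}M(z,o)$. This system is
neutral, always has a winner, and excludes the stated candidates.

To test whether $c$ is a possible winner, try each $o$ and extend each vote
as follows. If $o=c$ or $o\succ c$, put exactly the candidates $z\succ o$
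above~$o$. Otherwise, put above $o$ exactly $c$ and the candidates $z$ with
$z\succ o$ or $z\succ c$. This maximizes the contribution of the vote to
$M(c,o)-M(z,o)$ for all $z$ simultaneously. In the first situation, the
contribution to $M(c,o)$ is fixed and that to $M(z,o)$ is minimal. In the
second, $c$ is above $o$, and $z$ is above $o$ only if no extension has
$c>o>z$. So one extension per $o$ needs to be checked.
\end{proof}

\section{Conclusions and Future Research}

We have shown that the hardness of \PW{} follows from weak requirements on
who may win. Assuming $\np\ne\rp$, it cannot be avoided by any system that
rejects outclassed candidates, however that system is defined. The
tractability of plurality and veto is correspondingly fragile. It is lost
under every tie-breaking method that discards positionally dominated
candidates.

Elkind, Faliszewski, and Slinko~\cite{EFS} showed that \PW{} reduces to
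\textsc{Swap Bribery} for every voting system, so our lower bounds carry
over to that problem. They do not carry over to coalitional manipulation,
where each vote is either linear or empty. Our results also concern only
the nonunique-winner case, although the two cases coincide for systems that
always elect a single candidate.

Two questions suggest themselves. The first is whether $\np=\rp$ can be
replaced by $\p=\np$ in Theorem~\ref{thm:main}; randomness enters only
through Lemma~\ref{lem:win}. The second concerns the top cycle, which may
contain outclassed candidates and is therefore not covered by our theorem.
Is \PW{} intractable for every system that elects from the top cycle, even
if the system may use all the information in the votes?

\end{document}
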